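# A short convergence proof for nonmonotone Direct Search Methods in unconstrained and box-constrained mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of García Palomares for nonmonotone Direct Search Methods with mixed-integer variables. The objective is continuous with compact level sets, and each integer step must return a point no worse than any neighbor of its starting point. Every limit point is then nonsmooth stationary with respect to the direction sets used along the way, and optimal among its integer neighbors. The proof uses one observation twice and needs no auxiliary lemma. The Clarke and first order conditions follow under the usual hypotheses on the objective and the directions. Two examples show that the requirement on the integer step cannot be omitted, and that the direction sets cannot be replaced by their limit.

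**Keywords** Nonmonotone · Direct Search Methods · Box constraints · Mixed-integer variables · Derivative free

## 1 Introduction

Direct Search Methods (DSMs) compare function values along finitely many directions and use no derivatives; see [9]. Nonmonotone methods, which go back to the line search of [7], compare a trial value with an upper bound of the current value. García Palomares [4] uses a nonincreasing sequence of such bounds to solve

$$\underset{(x;z)\in\mathcal F}{\text{minimize}}\ g(x;z),\qquad \mathcal F=X\times Z,\quad X=\{x\in\mathbb R^n: s\le x\le t\}, \tag{1}$$

where $g:\mathbb R^{n+p}\to\mathbb R$, $Z$ is the set of integer points of a box in $\mathbb R^p$, and the bounds $s^k<t^k$ may be infinite. His method alternates an integer step and a continuous step. The main result, [4, Theorem 4], asserts subsequential convergence to a nonsmooth stationary point.

Alternating schemes for mixed variables were studied earlier in [1, 11]. The authors in [6, 10] control the integer step by a decrease threshold, prove that it vanishes, and obtain stationarity along the iterations that reduce it. The authors in [3] build merit functions to bound the complexity of another nonmonotone rule for continuous variables. These works concern other algorithms, and we know of no proof of the theorem other than that in [4].

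That proof relies on lemmas about the integer search, sums the decreases of the upper bounds, and extracts a subsequence on which the direction sets converge. Theorems 1–3 of [4], for continuous variables, are proved separately. We replace all of this by one observation:

*if the values of the iterates eventually stay at or below a number, so does the value at every limit point.*

Applied to the upper bounds, it gives the continuous half of the theorem. Applied to the values at integer neighbors, it gives the discrete half. The argument covers every limit point, and the results for continuous variables become corollaries.

The ingredients are classical. Sufficient decrease drives the stepsize to zero in [5, 9]. The comparison of a limit point with trial points through monotonicity and continuity is familiar from mixed variable pattern search [1] and two-block Gauss–Seidel methods [8]. The passage to the Clarke derivative follows [2, 4]. Our contribution is the arrangement, together with two examples that settle how the statement must be read:

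- The continuous condition refers to the sets $D_i$ actually used, as in [4, (50)]. With their limit in place of $D_i$ it is false (Example 1).
- The integer step must satisfy its specification [4, (46)]. This is easy to enforce, but the greedy pseudocode in [4] does not guarantee it, and without it the theorem is false (Example 2).

Section 2 states the assumptions and the algorithm. Section 3 proves the theorem, and Sect. 4 derives the results for continuous variables. Section 5 contains the examples, which the proofs do not use.

**Notation**

- Superscripts are components, subscripts are iteration numbers, and $w_i=(x_i;z_i)$.
- $e_1,\dots,e_n$ are the coordinate vectors, and $D_i$ is a finite set of unit vectors in $\mathbb R^n$.
- $\mathcal N(z)=\{v\in Z:\|v-z\|\le\varrho\}$, for a fixed $\varrho>0$.
- $\sigma:(0,\infty)\to(0,\infty)$ satisfies $\sigma(\tau_i)\to0$ iff $\tau_i\to0$, and $\sigma(\tau)=o(\tau^2)$ as $\tau\to0$.
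- $f^0(x,d)=\limsup_{y\to x,\,\tau\downarrow0}\,[f(y+\tau d)-f(y)]/\tau$ is the Clarke derivative.

## 2 Preliminaries

The assumptions are those of [4, Sect. 2]. The main theorem uses only the first.

**A1:** $g$ is continuous on $\mathcal F$, and $\{w\in\mathcal F:g(w)\le c\}$ is compact for every $c$.

**A2:** For each $z$, $g(\cdot;z)$ is differentiable, and continuously differentiable near the limit points of $\{x_i\}$.

**A3:** For each $z$, $g(\cdot;z)$ is Lipschitz continuous with constant $\vartheta$.

**Definition 1** The poll at $(x;z)\in\mathcal F$ with stepsize $\tau>0$ *fails* on $D$ if, for every $d\in D$,

$$x+\tau d\notin X\quad\text{or}\quad g(x+\tau d;z)-g(x;z)>-\sigma(\tau). \tag{2}$$

### 2.1 The essential algorithm

> **Algorithm 1** Given $w_0\in\mathcal F$ and $\varphi_0\ge g(w_0)$, do the following for $i=1,2,\dots$
>
> *Integer step.* Choose a finite set $\mathcal V_i$ with $\mathcal N(z_{i-1})\subseteq\mathcal V_i\subseteq Z$, and $z_i\in Z$ such that
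> $$g(x_{i-1};z_i)\le g(x_{i-1};z)\quad\text{for all }z\in\mathcal V_i. \tag{3}$$
>
> *Continuous step.* Choose $D_i$, $x_i\in X$, $\tau_i>0$ and $\varphi_i$ such that
> $$g(w_i)\le\varphi_i\le\varphi_{i-1}, \tag{4a}$$
> $$\sigma(\tau_i)\le\varphi_{i-1}-\varphi_i\quad\text{or}\quad\tau_i\le1/i, \tag{4b}$$
> $$\text{the poll at }w_i\text{ with stepsize }\tau_i\text{ fails on }D_i, \tag{4c}$$
> $$g(w_i)\le g(x_{i-1};z_i). \tag{4d}$$
>
> If there are no integer variables ($p=0$), omit the integer step and (4d).

These rules cover the methods Main and Continuous of [4] with accuracy $\varepsilon=0$:

- Rule (3) is [4, (46)].
- Rule (4d) is the exit test of the inner loop of Main.
- A regular return of the continuous search ([4, (16)], or Lines 3a–3d of Algorithm 10 there) gives (4a) and the first option in (4b). It also gives (4c) with $\varphi_i\ge g(w_i)$ as the reference value, which is a stronger condition.
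- Otherwise that search keeps its point and its bound, because the poll fails for arbitrarily small stepsizes. (We read the $o(\lambda)$ in [4, (47)] as $\sigma(\lambda)$, as in Algorithm 3 there.) We record one such stepsize, at most $1/i$, as $\tau_i$. A run that ends in this way with $z_i=z_{i-1}$ is continued as a constant sequence.

**Remark 1** Under **A1** the rules can always be met, for any $\mathcal V_i$ and $D_i$. For (3), take the best point of $\mathcal V_i$ and, if desired, run any descent search from it. For (4), stay at $(x_{i-1};z_i)$ if the poll there fails for arbitrarily small stepsizes. If not, fix a $\tau_i$ for which it does not fail, and move by $\tau_id$ as long as some $d\in D_i$ violates (2). Each move lowers $g$ by at least $\sigma(\tau_i)$, so the process ends. Then put $\varphi_i=g(w_i)$.

### 2.2 The search directions

The main theorem imposes nothing on $D_i$. The results for smooth functions need one of two conditions, with constants $0<\alpha\le1$ and $\beta>0$.

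**D1:** Some $d\in D_i$ satisfies $d^T\nabla_xg(w_i)\le-\alpha\|\nabla_xg(w_i)\|$.

**D2:** Let $B_i=\{k:\min(x_i^k-s^k,\,t^k-x_i^k)\le\beta\}$ and $S_i=\{v\in\mathbb R^n:v^k=0\text{ for }k\in B_i\}$. Then $\pm e_k\in D_i$ for $k\in B_i$, and for each nonzero $v\in S_i$ some $d\in D_i\cap S_i$ satisfies $d^Tv\le-\alpha\|v\|$.

These are [4, (12)] and [4, (25)–(27)], with (26) read in the subspace $S_i$.

## 3 Mixed integer optimization

**Theorem 1** *Let **A1** hold and let $\{w_i\}$ be generated by Algorithm 1. Then $\{w_i\}$ has limit points and $\tau_i\to0$. Whenever $\{w_i\}_{i\in K}\to w^*=(x^*;z^*)$, the following hold.*

*(a) For all large $i\in K$ we have $z_i=z^*$ and, for every $d\in D_i$,*

$$x_i+\tau_id\notin X\quad\text{or}\quad g(x_i+\tau_id;z^*)-g(x_i;z^*)>-\sigma(\tau_i).$$

*(b) If $p>0$, then $g(x^*;z^*)\le g(x^*;z)$ for every $z$ that belongs to $\mathcal V_{i+1}$ for infinitely many $i\in K$. This includes every $z\in\mathcal N(z^*)$.*

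*Proof* By (4a) the iterates lie in the compact set $\{w\in\mathcal F:g(w)\le\varphi_0\}$, so a limit point $w^*$ exists. Call a number $c$ a *ceiling* if $g(w_j)\le c$ for all large $j$. By continuity,

$$g(w^*)\le c\quad\text{for every ceiling }c. \tag{5}$$

Each $\varphi_i$ is a ceiling, by (4a). Hence the nonincreasing sequence $\{\varphi_i\}$ is bounded below, so $\varphi_{i-1}-\varphi_i\to0$, and (4b) gives $\tau_i\to0$. The integer vectors $z_i$, $i\in K$, eventually equal their limit $z^*$, and then (4c) is (a).

Each $g(x_i;z)$ with $z\in\mathcal V_{i+1}$ is also a ceiling. Indeed, (3) and (4d), together with $z_j\in\mathcal V_{j+1}$ for all $j$, give

$$g(x_i;z)\ge g(w_{i+1})\ge g(w_{i+2})\ge\cdots.$$

Hence $g(w^*)\le g(x_i;z)$ by (5). Letting $i\to\infty$ through the $i\in K$ with $z\in\mathcal V_{i+1}$ gives (b). □

**Remark 2** Parts (a) and (b) are the stationarity conditions (45a) and (45b) of [4], so this proves Theorem 4 there; its assumption A4 is not needed. The stepsizes decrease strictly after thinning $K$. If $\mathcal V_i=\mathcal V(z_{i-1})$ for a fixed map $\mathcal V$, then (b) holds on all of $\mathcal V(z^*)$. If a fixed set $D$ lies in every $D_i$, then (a) holds on $D$.

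## 4 Consequences for the variables in $\mathbb R^n$

The results of this section hold with or without integer variables. Keep the notation of Theorem 1 and put $f=g(\cdot;z^*)$. Call a sequence $\{d_i\}$, indexed by an infinite subset of $K$, *admissible* if $d_i\in D_i$ and $x_i+\tau_id_i\in X$. Dividing (a) by $\tau_i$ gives, for every admissible sequence,

$$\liminf_i\frac{f(x_i+\tau_id_i)-f(x_i)}{\tau_i}\ge0. \tag{6}$$

Under **A2**, the mean value theorem writes this quotient as $\nabla f(\xi_i)^Td_i$ with $\xi_i\to x^*$. Therefore

$$\liminf_i\,\nabla f(x^*)^Td_i\ge0. \tag{7}$$

### 4.1 Unconstrained optimization

**Corollary 1** *Let **A1** and **A3** hold, and let an admissible sequence converge to $d$. Then (6) holds with $d$ in place of $d_i$, and $f^0(x^*,d)\ge0$.*

*Proof* Replacing $d_i$ by $d$ changes the quotient in (6) by at most $\vartheta\|d_i-d\|$. The last claim follows from the definition of $f^0$. □

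If $X=\mathbb R^n$, the corollary applies to every $d$ in any subsequential limit $D^*$ of $\{D_i\}_{i\in K}$. Such limits exist when the cardinalities of the $D_i$ are bounded. This is [4, Theorem 2] in the form established there, namely [4, (22)].

**Corollary 2** (cf. [4, Theorem 1]) *Let $X=\mathbb R^n$, and let **A1**, **A2** and **D1** hold. Then $\nabla_xg(w_i)\to0$.*

*Proof* The directions given by **D1** are admissible, and $\nabla_xg(w_i)\to\nabla f(x^*)$ along $K$. So (7) gives $-\alpha\|\nabla f(x^*)\|\ge0$, and the gradients tend to $0$ along every convergent subsequence of $\{w_i\}$. By compactness they tend to $0$. □

### 4.2 Box-constrained optimization

**Corollary 3** (cf. [4, Theorem 3]) *Let **A1**, **A2** and **D2** hold. Then $\nabla f(x^*)^k\ge0$ if $x^{*k}<t^k$, and $\nabla f(x^*)^k\le0$ if $x^{*k}>s^k$.*

*Proof* By symmetry it suffices to exclude that $x^{*k}<t^k$ and $\gamma=\nabla f(x^*)^k<0$. Let $i\in K$. If $k\in B_i$, take $d_i=e_k$. Otherwise take the $d_i\in D_i\cap S_i$ that **D2** gives for the orthogonal projection of $\nabla f(x^*)$ on $S_i$, whose norm is at least $|\gamma|$.

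In both cases $\nabla f(x^*)^Td_i\le-\alpha|\gamma|$. Also $x_i+\tau_id_i\in X$ for large $i$: in the first case because $x_i^k+\tau_i\to x^{*k}<t^k$, and in the second because $\tau_i\le\beta$. This contradicts (7). □

## 5 Two examples

Both examples use $\sigma(\tau)=\tau^3$. Every continuous step in them is a regular return in the sense of [4].

**Example 1** (The sets $D_i$ cannot be replaced by their limit.) Let $p=0$, $X=\mathbb R^2$ and

$$f(x)=h(x^1)+|x^2|,\qquad h(u)=\min\{u^2,\ |u+1|-1\}.$$

Then **A1** and **A3** hold, $h(u)=u$ on $[-1,0]$, and $h(u)=u^2$ on $[0,1]$. With $a_i=2^{-i-2}$ and $c_i=(1-a_i^2)^{1/2}$, put

$$x_i=(a_i,0),\quad\tau_i=a_i,\quad\varphi_i=f(x_i)=a_i^2,\quad D_i=\{\pm(c_i,a_i),\ \pm(a_i,-c_i)\}.$$

The direction $-(c_i,a_i)$ has slope $a_i-4a_ic_i<0$ at $x_{i-1}$, so the search does not keep its point. Each polled point $x_i+\tau_id$ has first coordinate in $[0,1]$ and second coordinate of modulus at least $a_i^2$, so its value is at least $\varphi_i$. Moreover $\varphi_{i-1}-\varphi_i=3a_i^2\ge\sigma(\tau_i)$. Thus (4a)–(4c) hold, $x_i\to0$, and $D_i\to D^*=\{\pm e_1,\pm e_2\}$.

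Now let $|u|\le\frac12$ and $0<\tau\le\frac12$. The difference $h(u)-h(u-\tau)-\tau^2$ equals

- $\tau-\tau^2$ if $u\le0$,
- $(\tau-u)(1-\tau-u)$ if $0\le u\le\tau$,
- $2\tau(u-\tau)$ if $u\ge\tau$.

It is therefore nonnegative. So the poll on $D^*$ fails at no point near $0$ for any small stepsize, and [4, (45a)] cannot hold with $D=D^*$. Corollary 1 is what remains true on $D^*$.

Also $f(-\tau e_1)-f(0)=-\tau$. Hence the stationarity in [4, Theorem 2] must be understood along the iterates, and not as a bound on difference quotients at $x^*$ itself.

**Example 2** (Rule (3) cannot be omitted.) Algorithm 11 of [4] accepts any improving neighbor until none is left. Its output is optimal in its own neighborhood, but need not satisfy (3).

Let $X=[-1,1]$, $Z=\{-1,0,1,2\}$, $\varrho=1$, $D_i=\{\pm1\}$ and

$$g(x;0)=\min\{2(1-x),\,1+x\},\qquad g(x;-1)=-x,\qquad g(x;1-z)=g(-x;z).$$

With $a_i=4^{-i-2}$, put $x_i=(-1)^i(1-a_i)$ and $\tau_i=\varphi_i=2a_i$. Let $z_i=0$ for even $i$ and $z_i=1$ for odd $i$.

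For even $i$, the values of $g(x_i;\cdot)$ at $-1,0,1,2$ are $a_i-1,\ 2a_i,\ a_i,\ 1-a_i$. The greedy search may therefore move from $0$ to $1$ and stop there. Odd $i$ are symmetric.

At $(x_i;z_{i+1})$ the slope toward the nearer bound is $-1$, so the continuous search does not keep its point. Rules (4) hold, because

$$g(w_i)=\varphi_i,\qquad\varphi_{i-1}-\varphi_i=6a_i\ge\sigma(\tau_i),\qquad g(w_{i+1})=a_i/2<g(x_i;z_{i+1}),$$

and one polled point is infeasible while the other has value $6a_i$.

The limit points are $(1;0)$ and $(-1;1)$, both of value $0$. Their neighbors $(1;-1)$ and $(-1;2)$ have value $-1$. So no limit point satisfies (b).

**Remark 3** Starting the greedy search from the best point of $\mathcal V_i$ restores (3). For the unmodified search, the proof of (a) is unchanged, and the values $g(x_{i-1};z)$ with $z\in\mathcal N(z_i)$ are ceilings. So (5) still yields (b) on $\mathcal N(z^*)$, provided that $x_i-x_{i-1}\to0$ along $K$.

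## 6 Conclusion and final remarks

For a continuous objective with compact level sets, and an integer step satisfying (3), the convergence theorem of [4] reduces to inequality (5). The upper bounds and the values at integer neighbors are both ceilings, and every limit point lies below them. Smoothness and the choice of directions enter only when part (a) is translated into a condition on derivatives. As in [4], the conclusion is stationarity relative to the directions and neighbors examined, which does not imply local minimality in $x$.
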